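# Parallel Transport Is Indispensable for Accelerating SGD with Slow Momentum on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

Sphere-constrained optimizers can parallel transport their momentum between tangent spaces, or leave it in the ambient space. A recent ablation in LLM pretraining found that the choice matters for slowly decaying momentum. We ask whether better tuning can replace transport, and prove that it cannot. Consider finding a top eigenvector with gap $\delta$ under high-dimensional gradient noise of total variance $\sigma^2\ge1$. Every method that combines past Riemannian gradients with nonnegative weights needs $\Omega(\sigma^2/\delta)$ steps, as many as plain SGD. The bound allows any number of buffers, adaptive schedules and decoupled weight decay. In contrast, SGD with one transported slow buffer needs only $O(\sigma^2/\sqrt\delta)$ steps, and a poor initial overlap costs only a logarithmic factor.

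## 1 Introduction

Zhu, Fang, Wang and Yuan [1] accelerate pretraining along flat directions by adding a slow momentum buffer to a fast one. They report two negative findings. Under decoupled weight decay, the slow buffer helps little, and raising the decay coefficient does not repair this. On the sphere it helps substantially, but the loss rises markedly when it is not parallel transported. Transport of the fast buffer hardly matters.

Their theory is Euclidean and addresses neither finding. The ablation also leaves open whether another schedule, another decay rate or a few more buffers would recover the gain. We therefore ask:

<p align="center"><b>Can any untransported momentum do what one transported slow buffer does?</b></p>

We answer this negatively for the basic quadratic loss on the sphere. Our contributions are as follows.

- **A barrier without transport.** Untransported momentum keeps the iterate in the cone generated by the initial point and the past descent directions. We prove that any method confined to this cone needs $\Omega(\sigma^2/\delta)$ steps (Theorem 5.2). The bound is pathwise, allows arbitrary adaptive coefficients, and is attained by SGD.

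- **Acceleration with transport.** With the retraction and transport of [1], one slow buffer and constant hyper-parameters after a warm-up, the complexity drops to $O(\sigma^2\delta^{-1/2}\log(1/x_0))$ for initial overlap $x_0$ (Theorem 5.3). This holds in discrete time for every spectrum with gap $\delta$.

- **Mechanism.** Noise keeps the excess loss far above $\delta$, which makes the gradient along flat directions mostly a copy of the current position. A slow buffer stores these copies and pulls the iterate backward. Transport cancels them.

To our knowledge, this is the first complexity separation between momentum with and without transport.

### 1.1 Notations

We write $\mathsf{Norm}(v)=v/\|v\|$. For unit vectors $w,w'$, tangent projection and parallel transport are
$$\mathcal P_w=I-ww^\top,\qquad \mathcal T_{w\to w'}(v)=v-\frac{\langle v,w'\rangle}{1+\langle w,w'\rangle}(w+w').$$
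The vector $g_k\perp w_k$ is the *negative* stochastic Riemannian gradient at $w_k$. For $D\succeq0$, we write $\|v\|_D^2=\langle v,Dv\rangle$, and $D^\dagger$ is the pseudo-inverse.

## 2 Preliminaries and Related Works

**Slow momentum in Euclidean space.** A gradient step combined with a slow buffer accelerates SGD on least squares [2, 3, 4], and underlies AdEMAMix [5]. Our accelerated method has the same form. Theorem 5.2 shows that on the sphere this form alone is not enough.

**Weight decay and sphere constraints.** Graldi, Orvieto and Koloskova [6] show that slow memory inflates weight norms and slows rotation. They also observe that fixing the radius with Hyperball [7] helps AdamW but hurts AdEMAMix. A linearized model of Itin [8] contains the shift of curvature by the mean radial gradient that drives our lower bound. These works describe particular dynamics, whereas our bound covers all tunings at once.

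**Momentum for eigenvector problems.** De Sa et al. [9] reach $\tilde O(\delta^{-1/2})$ iterations in streaming PCA using large batches, but their total sample bound remains of order at least $\sigma^2/\delta^2$. Their noise may concentrate on the leading eigenvectors, while ours is spread over many directions. Alimisis, Vary and Vandereycken [10] accelerate a Riemannian method using exact gradients and a start within $O(\delta^{3/4})$ of the solution. Theorem 5.3 needs neither. Its Lyapunov function is adapted from Uhlenbeck's first integrals of the Neumann system (see Moser [11]).

## 3 An Illustrative Example: Untransported Slow Momentum Points Backward

Run SGD on any loss with gradients of constant norm. Then $w_{k+1}=r(w_k+hg_k)$ with $r=(1+\eta^2)^{-1/2}$ and $\eta=h\|g_k\|$. Record the untransported buffer $m_k=\sum_{i\le k}\beta^{k-i}g_i$ along the run. Substituting $hg_i=w_{i+1}/r-w_i$ gives
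$$h\,\mathcal P_{w_{k+1}}m_k=\Big(\frac\beta r-1\Big)\mathcal P_{w_{k+1}}\sum_{i=1}^k\beta^{k-i}w_i-\beta^k\mathcal P_{w_{k+1}}w_0 .$$
Up to a vanishing initial term, a fast buffer ($\beta<r$) points away from the average of past iterates. A slow buffer ($\beta>r$, roughly $1-\beta<\eta^2/2$) points *toward* it. Under such a reversal, longer memory acts as a brake.

## 4 Momentum Methods with and without Transport

### 4.1 Cone Methods

Fix an orthogonal projection $Q$. It plays the role of the flat-direction projection of [1], and $Q=I$ is allowed.

**Definition 4.1.** A *cone method* produces unit vectors
$$w_k=a_kw_0+\sum_{i<k}\big(b_{ki}Q+b'_{ki}(I-Q)\big)g_i,\qquad a_k\ge0,\quad b_{ki}\ge0,\quad b'_{ki}\in\mathbb R .$$
The coefficients may be chosen in any way, including as functions of the data.

Let $U_k$ be a nonnegative combination of the vectors $g_i$ and $Qg_i$, $i\le k$. This includes any number of untransported buffers, with arbitrary schedules and scalar normalizations. By induction, the following are cone methods.

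1. The retracted update $w_{k+1}=\mathsf{Norm}(w_k+U_k)$.
2. The projected update $w_{k+1}=\mathsf{Norm}(w_k+\mathcal P_{w_k}U_k)$, provided $\langle U_k,w_k\rangle\le1$. This holds whenever $U_k$ is no longer than the radius.
3. Decoupled weight decay $W_{k+1}=(1-\lambda_k)W_k+U_k$ with $\lambda_k\le1$, on a scale-invariant loss, with $w_k=\mathsf{Norm}(W_k)$.

Nonnegative averages of iterates may also be used as query points or outputs.

### 4.2 Transported Slow Momentum

> **Algorithm 1.** Input: $h$, $\alpha$, and a warm-up length $k_{\rm w}$.
>
> For $k<k_{\rm w}$, set $m_k=0$ and $w_{k+1}=\mathsf{Norm}(w_k+hg_k)$. For $k\ge k_{\rm w}$, set
> $$m_k=(1-\alpha)\,\mathcal T_{w_{k-1}\to w_k}(m_{k-1})+g_k,\qquad w_{k+1}=\mathsf{Norm}\big(w_k+(h-h^2)g_k+h^2m_k\big).$$

This is the recursion of [1, Section 7] with $\alpha_{\rm fast}=1$ and $Q=I$, placed on the sphere as in [1, Algorithm 1]. Only the slow buffer is transported.

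## 5 Theoretical Analysis

### 5.1 Problem Formulation

Let $0\preceq A\preceq I$ have finite rank, a simple top eigenvalue $1$ with unit eigenvector $v_1$, and all other eigenvalues at most $1-\delta$. Let $\Pi$ be the orthogonal projection onto its range, and set $D=I-A$. We minimize $f(w)=\frac12\langle w,Dw\rangle$ on the unit sphere using
$$g_k=\mathcal P_{w_k}(Aw_k+z_k).$$
At the minimizer, the directions in $\ker A$ have curvature $1$, while directions in the range of $A$ may have curvature as small as $\delta$.

**Assumption 5.1 (High-dimensional noise).** The vectors $z_0,z_1,\dots$ are orthogonal to each other, to $w_0$, and to the range of $A$.

We work in $\ell^2$, or in $\mathbb R^d$ up to a finite horizon $n$. Two i.i.d. noise models lead to this assumption.

- Let $(e_j)_{j\le d'}$ be an orthonormal basis of the orthogonal complement of $w_0$ and the range of $A$. If $z_k$ is uniform on $\{\pm\sigma e_j\}$, the assumption holds for $n$ steps with probability at least $1-n^2/d'$.
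- If $z_k\sim\mathcal N(0,\sigma^2I/d)$, all the relevant inner products converge to those of Assumption 5.1 as $d\to\infty$, with $A$, $w_0$ and $n$ fixed. For methods whose coefficients depend continuously on these inner products, the results below (with $Q=I$) then hold with probability tending to one.

### 5.2 Theoretical Results

For orthonormal $v_1,v_2,v_3$, the hard instance is
$$A=v_1v_1^\top+(1-\delta)v_2v_2^\top,\qquad w_0=(v_1+v_2+v_3)/\sqrt3,\qquad 0<\delta<1.\tag{1}$$

**Theorem 5.2 (No acceleration without transport).** *Consider (1) under Assumption 5.1. Let $Q$ fix $v_1,v_2,v_3$, and suppose that the vectors $Qz_k$ are mutually orthogonal, with norms $\sigma_k>0$. If a cone method reaches $\langle w_n,v_1\rangle^2\ge3/4$, then*
$$\sum_{k<n}\frac1{\sigma_k^2}>\frac1{100\,\delta}-3 .$$

The left side is proportional to the number of samples used, so batch-size schedules do not help either.

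**Theorem 5.3 (Acceleration with transport).** *There are absolute constants $\varepsilon,C>0$ with the following property. For $\sigma\ge1$ and $\delta,x_0\in(0,1]$, set*
$$h=\frac{\varepsilon}{\sigma^2},\qquad k_{\rm w}=2\Big\lceil\frac{2\log(3/x_0^2)}{\varepsilon^2h\sqrt\delta}\Big\rceil,\qquad \alpha=h\Big(\frac\varepsilon2+\varepsilon\sqrt\delta+O(\varepsilon^2)\Big),$$
*where $\alpha$ depends only on $\sigma$ and $\delta$ and is defined exactly by (10). Let $A$ have gap at least $\delta$, let $|\langle w_0,v_1\rangle|\ge x_0$, and let Assumption 5.1 hold with $\|z_k\|=\sigma$. Then for every $\tau\in(0,1/2]$, Algorithm 1 satisfies*
$$\|\Pi w_k\|^2>0.99\quad\text{and}\quad\sin\angle(\Pi w_k,v_1)<\tau\qquad\text{for all }k\ge\frac{C\sigma^2}{\sqrt\delta}\log\frac1{\tau x_0}.$$

**Corollary 5.4 (Separation).** *Consider (1) under Assumption 5.1 with $Q=I$, $\|z_k\|=\sigma\ge1$ and $\delta\le1/600$. The time to first enter the cap $\{\langle w,v_1\rangle^2\ge3/4\}$ is:*

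1. *at least $\sigma^2/(200\delta)$ for every cone method;*
2. *$O(\sigma^2/\delta)$ for SGD;*
3. *$O(\sigma^2/\sqrt\delta)$ for Algorithm 1.*

*The same holds for every loss that agrees with $f$ outside the cap.*

The three items follow from Theorem 5.2, Lemma B.1 and Theorem 5.3. Runs on two such losses coincide until they enter the cap. Thus, however far the loss drops inside the cap, only the transported method gets there early.

**Remark 5.5 (Mechanism).** Let $E=2f(w)$. The gradient $g$ multiplies the $v_1$- and $v_2$-coordinates of $w$ by $E$ and $E-\delta$. Noise forces $E\gtrsim\sigma^2/k$, so for $k\ll\sigma^2/\delta$ the two multipliers are positive and almost equal. Nonnegative combinations then barely change the ratio of the coordinates. Transport subtracts a multiple of $w$ from the buffer at each step. At the equilibrium of Lemma B.2, this multiple equals $E$ to leading order.

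## 6 Conclusion and Discussion

On a noisy quadratic, parallel transport changes the complexity of slow momentum from $\sigma^2/\delta$ to $O(\sigma^2/\sqrt\delta)$. One lower bound covers both untransported momentum on the sphere and decoupled weight decay, the two variants that underperform in [1].

The results have several limitations. They concern progress along flat directions, and we claim no better rate for the value of $f$ itself, which is dominated by the noise floor. The decay rate is calibrated to $\sigma$ and the top eigenvalue, with relative precision of order $\sqrt\delta$. Theorem 5.2 does not cover matrix-sign or coordinate-wise preconditioning, a time-varying $Q$, or a transported fast buffer. Extending it to these cases remains open.

## Appendix A. Proof of Theorem 5.2

**Notations.** Fix a run, so that all coefficients are numbers. Put
$$x_k=\langle w_k,v_1\rangle,\quad y_k=\langle w_k,v_2\rangle,\quad B_k=1-x_k^2-y_k^2,\quad t_k=3+\sum_{i<k}\sigma_i^{-2}.$$
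Let $\pi_k=\langle w_k,Aw_k\rangle$ and $E_k=1-\pi_k$, so that $E_k\in[B_k,1]$. Suppose $x_n^2\ge3/4$. We may assume $t_n\le1/\delta$, since otherwise the claim holds.

*Step 1: the noise floor.* By induction, $w_k$ lies in the span of $v_1,v_2,v_3$ and the vectors $z_i,Qz_i$ with $i<k$. Hence $z_k\perp w_k$, and
$$Qg_k=Aw_k+Qz_k-\pi_kQw_k.$$
Let $b=(b_{ki})$, a strictly lower triangular matrix, and let $\pi=\operatorname{diag}(\pi_k)$. Define $H=(I+b\pi)^{-1}b$ and $c=(I+b\pi)^{-1}a$. Solving the recursion gives
$$Qw_k=c_kw_0+\sum_{i<k}H_{ki}(Aw_i+Qz_i).$$
Projecting onto $\ker A$ yields
$$c_k^2/3+\sum_{i<k}\sigma_i^2H_{ki}^2\le B_k.\tag2$$

Define polynomials $P_k$ by either of the equivalent recursions
$$P_k(\lambda)=\frac{a_k}{\sqrt3}+\sum_{i<k}b_{ki}(\lambda-\pi_i)P_i(\lambda)=\frac{c_k}{\sqrt3}+\lambda\sum_{i<k}H_{ki}P_i(\lambda).\tag3$$
Then $x_k=P_k(1)$ and $y_k=P_k(1-\delta)$. By (2) and Cauchy–Schwarz,
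$$P_k(\lambda)^2\le B_k\Big(1+\lambda^2\sum_{i<k}\sigma_i^{-2}P_i(\lambda)^2\Big).$$
Adding the cases $\lambda=1$ and $\lambda=1-\delta$ gives $1-B_k\le B_k(t_k-1)$. Iterating the case $\lambda=2$ gives $P_n(2)^2\le\prod_{i<n}(1+4\sigma_i^{-2})$. Therefore, for $k\le n$,
$$E_k\ge B_k\ge1/t_k\ge\delta,\qquad P_n(2)\le\exp\big(2(t_n-3)\big).\tag4$$

*Step 2: a backward Markov chain.* We use a Feynman–Kac representation of (3). By induction, $x_k\ge0$, and $x_k=0$ forces $P_k\equiv0$. On the indices with $x_k>0$, let a chain jump from $k$ to $i<k$ with probability $b_{ki}E_ix_i/x_k$. With the remaining probability $a_k/(\sqrt3x_k)$ it is killed.

Let $\mathcal V$ be the set of indices visited after the starting one. Dividing (3) by $x_k$ and using induction gives
$$\frac{P_k(\lambda)}{x_k}=\mathbb E_k\prod_{i\in\mathcal V}\Big(1+\frac{\lambda-1}{E_i}\Big).\tag5$$
At $\lambda=1-\delta$, all factors lie in $[0,1]$ by (4). Thus $0\le y_k\le x_k$, and
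$$\frac{y_n}{x_n}\ge1-\delta\,\mathbb E_n\sum_{i\in\mathcal V}\frac1{E_i}.\tag6$$

*Step 3: short jumps are unlikely.* Fix $j$, put $\xi_i=\mathbb 1_{\{i\ge j\}}E_ix_i$, and let $F=b\xi$. Then $F_k/x_k$ is the probability of jumping from $k$ into $[j,k)$. Since $b\ge0$, we have $0\le F_k\le x_k$. Also, $F_k=0$ for $k\le j$.

The identity $b=H(I+\pi b)$ gives $F=H(\xi+\pi F)$, and
$$0\le\xi_i+\pi_iF_i\le\mathbb 1_{\{i\ge j\}}(E_i+\pi_i)x_i\le\mathbb 1_{\{i\ge j\}}.$$
By (2) and Cauchy–Schwarz, for $j\le k$,
$$F_k\le\sum_{j\le i<k}|H_{ki}|\le\sqrt{B_k(t_k-t_j)}.\tag7$$

*Step 4: counting visits.* Assign the clock value $t_k$ to state $k$ and the value $0$ to the killed state.

Suppose $B_k\le1/2$. Then $x_k\ge1/2$, because $0\le y_k\le x_k$. Let $j$ be the least index with $t_k-t_j\le1/(16B_k)$. By (7), the chain jumps into $[j,k)$ with probability at most $1/2$. Otherwise the clock drops by at least $1/(16B_k)$; for killing, this follows from $t_k\ge1/B_k$.

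The expected drop from such a state is thus at least $1/(32E_k)$. The total drop is $t_n$, so
$$\mathbb E_n\sum_{i\in\mathcal V:\,B_i\le1/2}\frac1{E_i}\le32\,t_n.$$

Each remaining visit has $1/E_i\le2$. By Jensen's inequality, (5) at $\lambda=2$, and (4),
$$2^{\mathbb E_n|\mathcal V|}\le P_n(2)/x_n\le2\exp\big(2(t_n-3)\big).$$
Hence $\mathbb E_n|\mathcal V|\le3t_n$, and (6) gives $y_n/x_n\ge1-38\,\delta t_n$. On the other hand, $x_n^2\ge3/4$ implies $y_n/x_n\le1/\sqrt3$. Therefore $\delta t_n>1/100$. ∎

## Appendix B. Proof of Theorem 5.3

**Notations.** The constants $c,C$ and those in $O(\cdot)$ are absolute and independent of $\varepsilon$, which we take sufficiently small. A superscript $+$ denotes the next step. Set $\varphi=\varepsilon\sqrt\delta$, so that $h,\varphi\le\varepsilon$. We assume $\langle w_0,v_1\rangle>0$ and write
$$u=\mathsf{Norm}(\Pi w),\qquad u_1=\langle u,v_1\rangle,\qquad e=\langle u,Du\rangle,\qquad G=Du-eu.$$
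Note that $\|G\|^2\le\|Du\|^2\le e$.

**Lemma B.1 (Warm-up).** *Along SGD with step $h$, we have $u_1\ge x_0$ and $\tan\angle(u,v_1)\le x_0^{-1}\exp(-h\delta k/2)$. For $k\ge k_{\rm w}$, also $e\le\varepsilon\varphi$ and $\|(I-\Pi)w\|^2\le3\varepsilon$.*

*Proof.* Let $E=\langle w,Dw\rangle$. Then $w^+=((1+hE-hD)w+hz)/N$ with $N^2\le1+2h\varepsilon$.

Take an eigenvector of $D$ in the range of $A$, with eigenvalue $\delta_j$. The ratio of its coordinate to the $v_1$-coordinate is multiplied by $1-h\delta_j/(1+hE)\in[0,\exp(-h\delta_j/2)]$. This proves the first two claims.

Put $\theta=\varepsilon\varphi/2$ and $k_0=k_{\rm w}/2$, so that $h\theta k_0\ge\log(3/x_0^2)>1$. For $k\ge k_0$,
$$e\le\theta+x_0^{-2}\sup_{t\ge\theta}t\exp(-htk)\le2\theta.$$

Let $R=\|(I-\Pi)w\|^2/\|\Pi w\|^2$. Since $\langle w^+,v_1\rangle\ge\langle w,v_1\rangle/N$, we have $R_{k_0}\le x_0^{-2}\exp(2h\varepsilon k_0)$. For $k\ge k_0$,
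$$R^+\le\frac{(1+hE-h)^2R+h\varepsilon(1+R)}{(1+hE-he)^2}\le(1-h)R+2h\varepsilon.$$
Hence $R_k\le x_0^{-2}\exp(-hk_0/2)+2\varepsilon\le3\varepsilon$ for $k\ge2k_0$. ∎

We now restart the index at the end of the warm-up. Let $p_k=h(1-\alpha)\mathcal T_{w_{k-1}\to w_k}(m_{k-1})$, so that $p_0=0$ and $p_k\perp w_k$. Algorithm 1 becomes
$$w^+=\mathsf{Norm}\big(w+h(p+g)\big),\qquad p^+=(1-\alpha)\mathcal T_{w\to w^+}(p+hg).$$
Let $S$ be the $2\times2$ Gram matrix of $(I-\Pi)w$ and $(I-\Pi)p$. For a constant $\gamma$ chosen below, define
$$\omega=\gamma\,\mathcal P_u\Pi p/\|\Pi w\|,\qquad\mathcal H=e+\|\omega\|^2.$$

**Lemma B.2 (Reduction to a noiseless recursion).** *There exist $\alpha$ as in Theorem 5.3, a constant $\gamma=1+O(\varepsilon)$, a matrix $S^*=O(\varepsilon)$ and a fixed norm on symmetric matrices with the following property. Put $\Delta=\|S-S^*\|$ and $\rho=\Delta+\mathcal H$. Whenever $\|S\|\le\sqrt\varepsilon$ and $\mathcal H\le\varepsilon$,*
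$$\Delta^+\le(1-ch)\Delta+O(h\mathcal H),\tag8$$
$$u^+=\frac{u+\zeta}\nu,\qquad\omega^+=\mathcal P_{u^+}\omega^\circ,\qquad\text{where}\quad\zeta=h(a\omega-a'G),\quad\omega^\circ=\beta\omega-hbG.\tag9$$
*Here $\nu^2=1+\|\zeta\|^2$, and the step-dependent scalars satisfy*
$$a,a',b\in[0.9,1.1],\qquad a-b=O(\rho),\qquad\beta=1-h\varphi+O(h\rho).$$

*Proof.* We take $\gamma=1$ until the last paragraph.

*Part 1: the exact recursion.* Let $\bar\alpha=\alpha/h$ and
$$s=(s_1,\dots,s_4)=\big(\langle w,Dw\rangle,\ \|Dw\|^2,\ \langle p,Dw\rangle,\ \|p\|^2\big).$$
Then $g=s_1w+\xi$ with $\xi=z-Dw$. Using $h\sigma^2=\varepsilon$, we obtain
$$w^+=\frac{(1+hs_1)w+hp+h\xi}N,\qquad p^+=(1-h\bar\alpha)\big[p+hs_1w+h\xi-h\mu(w+w^+)\big],$$
where
$$N^2=1+h\varepsilon+h^2(s_4-2s_3+s_2-s_1^2),\qquad\mu=\frac{\varepsilon+s_4-(1+h)s_3+h(s_2-s_1^2)}{N+1}.$$
We write this as
$$\binom{w^+}{p^+}=(I+hK)\binom wp+h\,\mathbf n\,\xi.$$
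The matrix $K\in\mathbb R^{2\times2}$ and the vector $\mathbf n\in\mathbb R^2$ are universal analytic functions of $(h,\varepsilon,\bar\alpha,s)$ near $0$.

Let $O_j$ denote analytic terms vanishing to order $j$ at the origin. Then
$$K=\begin{pmatrix}s_1-\varepsilon/2+O_2&1+O_1\\O_1&-\bar\alpha+O_2\end{pmatrix},\qquad\mathbf n=\binom11+O_1.$$
Define $\phi(s)$ by $\det(I+hK)=1-h\phi(s)$. This gives $\phi=\bar\alpha+\varepsilon/2-s_1+O_2$.

*Part 2: calibration.* On $\ker A$ we have $D=I$, and $z$ is orthogonal to $w$ and $p$. With $L=K-\mathbf n(1,0)$, it follows that $S^+=S+h\Phi(S,s)$, where
$$\Phi=LS+SL^\top+hLSL^\top+\varepsilon\,\mathbf n\mathbf n^\top.$$
Since $p\perp w$, we have $\Pi p=\|\Pi w\|(\psi u+\omega)$, with $\psi=-S_{12}/(1-S_{11})$ and $\|\Pi w\|^2=1-S_{11}$. Consequently,
$$s=\hat s(S)+O(\mathcal H),\qquad\hat s(S)=\Big(S_{11},\ S_{11},\ S_{12},\ S_{22}+\frac{S_{12}^2}{1-S_{11}}\Big).$$
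Define $(S^*,\bar\alpha)$ as the solution near $0$ of
$$\Phi\big(S^*,\hat s(S^*)\big)=0,\qquad\phi\big(\hat s(S^*)\big)=\varphi.\tag{10}$$

To see that it exists, expand
$$\Phi(S,\hat s(S))=L_0S+SL_0^\top+\varepsilon\begin{pmatrix}1&1\\1&1\end{pmatrix}+O_2,\qquad L_0=\begin{pmatrix}-1&1\\-1&0\end{pmatrix}.$$
Both eigenvalues of $L_0$ have real part $-1/2$. The Jacobian of (10) in $(S^*,\bar\alpha)$ is therefore block triangular and invertible at the origin. The implicit function theorem, with parameters $(h,\varepsilon,\varphi)$, gives
$$S^*=\varepsilon\begin{pmatrix}1&1/2\\1/2&1/2\end{pmatrix}+O(\varepsilon^2),\qquad\bar\alpha=\frac\varepsilon2+\varphi+O(\varepsilon^2)>0.$$

Choose a Euclidean norm in which $X\mapsto L_0X+XL_0^\top$ is strictly dissipative. The $O_2$ term has $S$-derivative $O(\sqrt\varepsilon)$ on $\|S\|\le\sqrt\varepsilon$, so (8) follows. We also have $S^+-S=O(h\rho)$.

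*Part 3: the component in the range of $A$.* Put $M=I+hK-he\,\mathbf n(1,0)$ and $(\Lambda,\Lambda_2)^\top=M(1,\psi)^\top$. Then
$$\frac{\Pi w^+}{\|\Pi w\|}=\Lambda u+M_{12}\omega-h\mathbf n_1G,\qquad\frac{\Pi p^+}{\|\Pi w\|}=\Lambda_2u+M_{22}\omega-h\mathbf n_2G.$$
Using $\mathcal P_{u^+}u=-\mathcal P_{u^+}\zeta$, we obtain (9) with
$$a=\frac{K_{12}}\Lambda,\qquad a'=\frac{\mathbf n_1}\Lambda,\qquad b=\frac{\mathbf n_2-\Lambda_2a'}{\Lambda\nu},\qquad\beta=\frac{\det M}{\Lambda^2\nu}.$$
By (10), $\det M=1-h\varphi+O(h\rho)$. Moreover, $\Lambda^2\nu^2=(1-S_{11}^+)/(1-S_{11})=1+O(h\rho)$ and $\nu=1+O(h^2\mathcal H)$. This gives the estimate for $\beta$.

Finally, $a,a',b=1+O(\sqrt\varepsilon)$. The coefficients $a$ and $b$ are within $O(\rho)$ of their values $a_*,b_*=1+O(\varepsilon)$ at $\rho=0$. Multiplying $\omega$ by $\gamma=\sqrt{a_*/b_*}$ replaces $(a,b)$ by $(a/\gamma,\gamma b)$, whose difference is $O(\rho)$. ∎

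**Lemma B.3 (The energy stays small).** *For all $k\ge0$,*
$$\mathcal H_k\le2\varepsilon\varphi,\qquad\rho_k=O(\varepsilon)\big(\exp(-chk)+\varphi\big).$$

*Proof.* Work under the hypotheses of Lemma B.2, and let $X=\langle\omega,G\rangle$. We have $e^+\le e+2\langle\zeta,G\rangle+\|\zeta\|_D^2$ and $\|\omega^+\|\le\|\omega^\circ\|$. The cross terms in their sum equal $2h(a-\beta b)X$, and $a-\beta b=O(\rho+h\varphi)$. Hence
$$\mathcal H^+-\mathcal H\le-h\|G\|^2-h\big(\tfrac32\varphi-O(\rho)\big)\|\omega\|^2+3h^2\|\omega\|_D^2.$$

Next, $\nu X^+=\langle\omega^\circ,\,G+D\zeta-e^+\zeta\rangle$. Expanding, and applying Young's inequality to $\|\omega\|_D\|G\|$, gives
$$X^+-X\ge\tfrac h2\|\omega\|_D^2-O(h)\big(\|G\|^2+(\varphi+\rho)\|\omega\|^2\big).$$
The function $V=\mathcal H-6hX=(1+O(h))\mathcal H$ therefore satisfies
$$V^+\le V+h(C\rho-\varphi)\|\omega\|^2.$$

By Lemma B.1 and $p_0=0$, we have $V_0\le\varepsilon\varphi$ and $\Delta_0=O(\varepsilon)$. Suppose $\mathcal H_j\le2\varepsilon\varphi$ for $j\le k$. Then (8) gives the stated bound on $\rho_j$ for $j\le k$, and it keeps $\|S_j\|\le\sqrt\varepsilon$ through step $k+1$.

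It follows that $C\rho_j-\varphi\le O(\varepsilon)\exp(-chj)$. Thus
$$V_{k+1}\le V_0\prod_{j\le k}\big(1+O(\varepsilon h)\exp(-chj)\big)\le(1+O(\varepsilon))\varepsilon\varphi,$$
which closes the induction. ∎

**Proof of Theorem 5.3.** Lemma B.3 gives $\|\Pi w_k\|^2=1-O(\varepsilon)>0.99$. It remains to bound the angle. While $u_1>0$, define
$$y=\frac{\langle\omega,v_1\rangle}{u_1},\quad\chi=\omega-yu,\quad\kappa=\langle\chi,D^\dagger\chi\rangle,\quad J=\langle\chi,D^\dagger u\rangle,\quad q=1-u_1^2.$$
Since $\chi\perp v_1$ and $\langle\chi,u\rangle=-y$, Cauchy–Schwarz gives
$$y^2\le e\kappa\le q\kappa,\qquad J^2\le q\kappa/\delta.\tag{11}$$

*Step 1: exact identities.* Set
$$\ell=1+h(ay+a'e),\qquad b'=\beta a'-hab,\qquad\tilde\beta=\beta+hb'e,\qquad\tilde b=b-b'y.$$
Note that $b'\in[0.8,1.2]$. The vector $\chi^+$ is the one orthogonal to $v_1$ that differs from $\omega^\circ$ by a multiple of $u^+$. So (9) yields
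$$\nu u^+=\ell u+h(a\chi-a'Du),\qquad\nu u_1^+=\ell u_1,\qquad\ell\chi^+=\tilde\beta\chi-h\tilde b\,Du,\tag{12}$$
$$y^+=\frac\nu\ell(\beta y+hbe)-\frac1\nu\langle\omega^\circ,\zeta\rangle.\tag{13}$$
Below we also use $\langle\chi,D^\dagger Du\rangle=-y$, $\langle Du,D^\dagger u\rangle=q$ and $\langle Du,D^\dagger Du\rangle=e$.

*Step 2: the transient.* Let $k_1=\lceil\log(1/\varphi)/(ch)\rceil$, with $c$ from Lemma B.3. Initially $\kappa=0$ and $u_1\ge x_0$. As long as $\kappa\le1$, we have $|y|\le\sqrt e\le\sqrt\varphi$, and (12) gives
$$\sqrt{\kappa^+}\le\sqrt\kappa+O(h)(\rho+\sqrt\varphi),\qquad|\log(u_1^+/u_1)|=O(h\sqrt\varphi).$$
Over $k_1$ steps these increments sum to $O(\varepsilon+\sqrt\varphi\log(1/\varphi))\le1/2$. Hence
$$F:=u_1^2(1-\kappa)\ge x_0^2/8\qquad\text{at step }k_1.$$
From then on, $\rho=O(\varepsilon\varphi)$. The quantity $F$ is the analogue of Uhlenbeck's integral for $v_1$.

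*Step 3: three one-step estimates.* Let $k\ge k_1$ and suppose $F>0$, so that $\kappa<1$. By (12),
$$\nu^2F^+/u_1^2=\ell^2-\tilde\beta^2\kappa-2h\tilde\beta\tilde by-h^2\tilde b^2e.$$
We use $\ell^2\ge1+2hay+2ha'e$ and $1-\tilde\beta^2=2h\varphi(1+O(\varepsilon))$. The terms involving $y$ satisfy
$$2hy(a-\tilde\beta\tilde b)=2h(a-\tilde\beta b)y+2h\tilde\beta b'y^2\ge-O(h\varepsilon\varphi)(e+\kappa).$$
Therefore $\nu^2F^+/u_1^2\ge1-\kappa+\frac74h(e+\varphi\kappa)$, and in particular $F^+>0$. Since $\nu^2\le1+3h^2(\|\omega\|^2+e)$, we obtain
$$\log F^+-\log F\ge\tfrac32h(e+\varphi\kappa)-3h^2\|\omega\|^2.\tag{14}$$

In (13), we have $\nu\beta/\ell=1+O(h)(\varphi+|y|)$ and $\langle\omega^\circ,\zeta\rangle\ge h(0.6\|\omega\|^2-O(e))$. With (11), this gives
$$y^+-y\le-\tfrac h2\|\omega\|^2+O(h)(e+\varphi\kappa).\tag{15}$$

Finally, (12) gives
$$\ell\nu J^+=\ell\tilde\beta J+h\tilde\beta a\kappa-h\ell\tilde bq+O(h)(|y|+e).$$
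Here $\tilde\beta/\nu=1+O(h\varphi)$. By (11), $\varphi|J|\le\varepsilon(\kappa+q)$ and $O(|y|)\le0.1\kappa+O(e)$. Hence
$$J^+-J\le h\big(\tfrac54\kappa-\tfrac34q\big)+O(he).\tag{16}$$

*Step 4: the Lyapunov function.* Let $U=-\log F+6hy+\varphi J$. Combining (14)–(16), the $\|\omega\|^2$ terms cancel and the $e$ terms have a negative sum. This leaves
$$U^+\le U-\tfrac15h\varphi(\kappa+q).$$

We have $-\log F\ge\kappa+q$, so (11) implies $U=(1+O(\varepsilon))(-\log F)$. Also, $\kappa+q\ge1-F\ge\frac12\min\{1,-\log F\}$. Therefore
$$U^+\le U-\tfrac1{20}h\varphi\min\{1,U\}.$$

At step $k_1$ we have $U\le2\log(8/x_0^2)$. After a further $O\big((h\varphi)^{-1}\log(1/(\tau x_0))\big)$ steps, and at all later times,
$$\sin^2\angle(u,v_1)=q\le2U<\tau^2.$$
Since $h\varphi=\varepsilon^2\sqrt\delta/\sigma^2$, adding $k_{\rm w}$ and $k_1$ gives a total of $O\big(\varepsilon^{-3}\sigma^2\delta^{-1/2}\log(1/(\tau x_0))\big)$ steps. Fixing $\varepsilon$ completes the proof. ∎
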